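# Two Bits per Dimension: How Many Randomly Sampled Averages Are Needed for Vector Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The bandit algorithm MARS uses the largest of $M$ random subsample means as a scale-free upper confidence bound. For symmetric scalar rewards this bound fails with probability about $1/M$. For rewards in $\mathbb R^d$, it is optimistic for all linear objectives at once exactly when the convex hull of the subsample means contains the true mean. We determine how many averages this takes, assuming only independent observations that are centrally symmetric about a common point. In the worst case over laws and sample sizes, a failure probability $\alpha$, below an absolute constant, requires and is achieved by
$$\log_2M=2d+\Theta\big(\sqrt{d\log(1/\alpha)}+\log(1/\alpha)\big).$$
A bounded i.i.d. example shows that $4^d$ cannot be replaced by $(4-\eta)^d$. The matching upper bound follows from a sharp inequality for logistic regression. For every design and sample size, the maximal log-likelihood gain on fair random labels has expectation at most two bits per parameter.

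## 1 Introduction

Optimistic algorithms for stochastic bandits play the arm with the highest upper confidence bound (UCB). Most such bounds need a known scale parameter. Moravej Khorasani and Weyer [1] removed this requirement for symmetric rewards. Their algorithm, MARS, keeps $M$ means of random half-samples for each arm and uses the largest as the index. It rests on Hartigan's typical value theorem [2], which gives the failure probability without reference to the reward law.

That scalar guarantee is exact, so the natural question is how far it extends. Suppose that an arm returns a vector in $\mathbb R^d$, and that the payoff is its inner product with a weight vector $w$. Given observations $X_1,\dots,X_T$ and independent fair bits $h_{j,s}$, the MARS index is
$$\mathrm{UCB}(w)=\max_{j\in[M]}\langle w,\hat\mu^j\rangle,\qquad \hat\mu^j=\frac{\sum_sh_{j,s}X_s}{\sum_sh_{j,s}}. \tag{1}$$
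If $w$ may depend on the past, one wants $\mathrm{UCB}(w)\ge\langle w,\mu\rangle$ for all $w$ simultaneously. This is the event
$$\mu\in\mathcal R\triangleq\operatorname{conv}\{\hat\mu^1,\dots,\hat\mu^M\}.$$

Two difficulties arise. First, Hartigan's argument ranks real numbers, and the probability of this event is no longer distribution-free. Second, nothing is assumed about the scale or shape of the noise, so neither a normal approximation nor a fixed net of directions is available.

### 1.1 Related Works

Tamás, Szentpéteri and Csáji [3] extend MARS to heavy-tailed scalar rewards. Multivariate regions under symmetry are usually built from finitely many scalar tests or from a norm [4, 5]. The HulC method [6] uses the convex hull of estimates from *disjoint* batches. There, Wendel's formula [7] gives the coverage under central symmetry and general position. We know of no earlier finite-sample threshold for the overlapping half-samples in (1).

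Hayakawa, Lyons and Oberhauser [8] relate containment in a random convex hull to halfspace depth. The use of the Cramér transform to locate such thresholds goes back to Dyer, Füredi and McDiarmid [9]. These works reduce our problem to bounding a depth, and that bound is what we supply.

Cover [10] showed that a linear classifier can fit about $2d$ random labels without error. Theorem 2 extends this capacity to logistic loss. Sharp high-dimensional asymptotics for logistic likelihood ratios are known for Gaussian designs [11]. For $T\ge d\ge3$, the worst-case quantile over designs *and* true parameters has order $d\log(eT/d)+\log(1/\alpha)$ [12]. We treat the zero parameter, and our claim concerns the sharp constant rather than the order $d$.

Two ideas in the proofs are borrowed. Conditioning on the optimal basis of a random linear program is due to Karp and to Dyer, Frieze and McDiarmid [13]. The exchange in Lemma 3 is a reflection argument of the kind used for local tail bounds in [14].

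### 1.2 Contributions

For independent, centrally symmetric observations we prove the following.

- There are bounded i.i.d. rewards for which $(4-\eta)^d$ averages fail with probability tending to one as $d\to\infty$. This part is a short application of Wendel's formula.
- No example is substantially worse: $4^de^{O(\sqrt d)}$ averages reach any fixed confidence for every law and sample size. This is the main result.
- For fixed $d$, the worst failure probability lies between constant multiples of $(\log M)^{d-1}/M$ and $(\log M)^{d+4}/M$.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, $S(z)=1/(1+e^{-z})$ and $m(z)=2S(z)-1=\tanh(z/2)$. The logarithm $\log$ is natural, and $c_0,c_1,\dots$ are positive absolute constants. Put
$$W(k,d)=2^{1-k}\sum_{i=0}^{d-1}\binom{k-1}{i}.$$
Wendel's theorem [7] says that $k$ independent uniform points on the unit sphere of $\mathbb R^d$ lie in a common open halfspace through the origin with probability $W(k,d)$.

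Section 2 gives the lower bounds and the logistic inequality. Section 3 gives the coverage and regret bounds, and Section 4 concludes. All proofs are in the supplement.

## 2 Limits of the Randomized Confidence Region

**Assumption 1.** The vectors $X_1,\dots,X_T\in\mathbb R^d$ are independent, and each $X_s-\mu$ has the same law as $\mu-X_s$.

No moments, densities or identical distributions are required. The strings $(h_{j,s})_s$ are independent, as in Algorithm 1 of [1].

If some string is empty, we set $\mathcal R=\mathbb R^d$. This corresponds to the infinite index that MARS uses for very small samples. Dropping empty strings instead would preserve our lower bounds on the failure probability and add at most $M2^{-T}$ to our upper bounds.

**Definition 1.** The *logistic gain* of the sample, in bits, is
$$\Lambda=\sup_{\lambda\in\mathbb R^d}\sum_{s=1}^T\log_2\big(2S(\langle\lambda,X_s-\mu\rangle)\big).$$

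Under Assumption 1 we may write $X_s-\mu=\varepsilon_sv_s$, with independent fair signs $\varepsilon_s$ that are independent of the $v_s$. Thus $\Lambda$ is the maximal log-likelihood ratio of a logistic regression with design $(v_s)$ and pure-noise labels. The supplement shows that about $2^\Lambda$ averages are needed to capture $\mu$.

**Theorem 1.**

*(i) Let $X_s=\mu+e^{\gamma\xi_s}U_s$, where $\xi_s$ is uniform on $[0,1]$, $U_s$ is uniform on the unit sphere, and all are independent. For every $k\in[T]$,*
$$\liminf_{\gamma\to\infty}\Pr\{\mu\notin\mathcal R\}\ge(1-2^{-k})^M\,W(k,d). \tag{2}$$
*Moreover, $\liminf_{\gamma\to\infty}\mathbb E\Lambda\ge\sum_{k=1}^TW(k,d)$, which tends to $2d$ as $T\to\infty$.*

*(ii) Let Assumption 1 hold, and let the vectors $X_s-\mu$ span $\mathbb R^d$ almost surely. For every $x>0$,*
$$\Pr\{\mu\in\mathcal R\}\le 2x^{-2}+Me^{-(d-x\sqrt d)/2}.$$

*Proof.* See Section 1 of the supplement. □

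Part (ii) shows that every full-dimensional sample needs exponentially many averages. The next theorem shows that the example in part (i) is extremal for the expected gain.

**Theorem 2.** *Under Assumption 1, for all $T$ and $d$,*
$$\mathbb E\Lambda\le 2d. \tag{3}$$
*Furthermore,*
$$\Pr\{\Lambda>2d+c_1(\sqrt{dx}+x)\}\le e^{-x}\qquad\text{for }x>0, \tag{4}$$
$$\Pr\{\Lambda\ge k\}\le 2^{-k}(14k/d)^d\qquad\text{for real }k\ge2d. \tag{5}$$

*Proof.* See Section 2 of the supplement. □

By Theorem 1(i), the bound (3) is the best possible in every dimension.

**Example 1.** For i.i.d. nondegenerate Gaussian rewards and $T\to\infty$, Wilks' theorem gives $2\Lambda\log2\Rightarrow\chi^2_d$. This is about $0.72$ bits per dimension, corresponding to the $e^{d/2}\approx1.65^d$ averages of Theorem 1(ii). Calibrating $M$ by the normal approximation therefore underestimates the distribution-free requirement by an exponential factor.

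## 3 Number of Averages and Regret Bound

**Theorem 3.** *Let Assumption 1 hold and put $k=\log_2M$.*

*(i) If $x\ge1$ and $k\ge2d+c_2(\sqrt{dx}+x)$, then $\Pr\{\mu\notin\mathcal R\}\le e^{-x}$.*

*(ii) If $k\ge2d$, then $\Pr\{\mu\notin\mathcal R\}\le c_3\,k^4(14k/d)^d/M$.*

*Proof.* See Section 3 of the supplement. □

Let $\alpha^*(d,M)$ be the supremum of $\Pr\{\mu\notin\mathcal R\}$ over all $T$ and all laws satisfying Assumption 1. Let $M^*(d,\alpha)$ be the least $M$ with $\alpha^*(d,M)\le\alpha$.

**Corollary 1.** *For all $d$ and all $\alpha\le c_0$, with absolute implied constants,*
$$\log_2M^*(d,\alpha)=2d+\Theta\big(\sqrt{d\log(1/\alpha)}+\log(1/\alpha)\big).$$
*For fixed $\eta\in(0,3)$ and $d\to\infty$, $\alpha^*(d,M)\to1$ if $M\le(4-\eta)^d$, and $\alpha^*(d,M)\to0$ if $M\ge(4+\eta)^d$. For $M\ge2$,*
$$\alpha^*(d,M)\ge\frac1{4M}\binom{\lceil\log_2M\rceil-1}{d-1}.$$

*Proof.* See Section 4 of the supplement. □

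Now consider $K$ independent arms with centers $\mu_i$, played for $n$ rounds. In round $t$ a unit vector $w_t$ is revealed. It may depend on the whole past, including the stored averages. The learner pulls an arm $I_t$ that maximizes (1) at $w_t$.

**Corollary 2.** *Suppose that each arm satisfies Assumption 1 and has $\sigma$-subgaussian noise in every direction. Let $\delta\in(0,1)$, $\ell=d+\log(Kn/\delta)$, $M=\lceil2^{c_4\ell}\rceil$ and $\Delta=\max_{i,j}\|\mu_i-\mu_j\|$. With probability at least $1-\delta$,*
$$\sum_{t=1}^n\max_i\langle w_t,\mu_i-\mu_{I_t}\rangle\le c_5\big(\sigma\sqrt{Kn\ell}+K\Delta\ell\big).$$

*Proof.* See Section 5 of the supplement. □

The algorithm uses neither $\sigma$ nor $\Delta$. It remains scale-free, but its memory is exponential in $d$.

## 4 Conclusion

The confidence guarantee behind MARS extends to independent, centrally symmetric vectors with no further assumption. The worst-case price is a factor of four in the number of averages per dimension. This lower bound concerns simultaneous optimism from random half-samples. It is not a regret lower bound, and it does not apply to other regions such as those in [4–6]. For fixed $d$, the exact power of $\log M$ in the failure probability remains open between $d-1$ and $d+4$.

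## References

[1] M. Moravej Khorasani and E. Weyer. Maximum average randomly sampled: a scale free and non-parametric algorithm for stochastic bandits. *NeurIPS*, 2023.

[2] J. A. Hartigan. Using subsample values as typical values. *J. Amer. Statist. Assoc.*, 1969.

[3] A. Tamás, S. Szentpéteri and B. C. Csáji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710.

[4] M. C. Campi and E. Weyer. Guaranteed non-asymptotic confidence regions in system identification. *Automatica*, 2005.

[5] B. C. Csáji, M. C. Campi and E. Weyer. Sign-perturbed sums. *IEEE Trans. Signal Process.*, 2015.

[6] A. K. Kuchibhotla, S. Balakrishnan and L. Wasserman. The HulC: confidence regions from convex hulls. arXiv:2105.14577.

[7] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

[8] S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

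[9] M. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms*, 1992.

[10] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.

[11] P. Sur, Y. Chen and E. J. Candès. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields*, 2019.

[12] H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. Preprint, 2026. (Cited from memory and not used in the proofs.)

[13] M. Dyer, A. Frieze and C. McDiarmid. On linear programs with random costs. *Math. Programming*, 1986.

[14] N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019.

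# Supplement

Write $y_s=X_s-\mu=\varepsilon_sv_s$ and $Z_j=\sum_sh_{j,s}y_s$. Positive rescaling of points does not affect whether their hull contains the origin. With our convention for empty strings,
$$\mu\in\mathcal R\iff0\in\operatorname{conv}\{Z_1,\dots,Z_M\}.$$
Define the depth $D=\inf_w\Pr\{\langle w,Z_1\rangle\le0\mid y\}$.

## 1 Proof of Theorem 1

(i) With probability $W(k,d)$, some $w$ has $\langle w,U_s\rangle>0$ for the $k$ indices with the largest $\xi_s$. Independently, with probability $(1-2^{-k})^M$, every string selects at least one of these indices. On both events, $\langle w,Z_j\rangle>0$ for all $j$ once $\gamma$ is large. Fatou's lemma gives (2).

On the first event, take $\lambda=e^{-\gamma\xi}w$, where $\xi$ is strictly below these $k$ values and strictly above the rest. In Definition 1, $k$ terms tend to $1$ and the others tend to $0$. Hence $\Pr\{\liminf_\gamma\Lambda\ge k\}\ge W(k,d)$. Summing over $k$ and using Fatou's lemma gives the bound on $\mathbb E\Lambda$.

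Finally, $W(k,d)$ is the probability that the $d$th head of a fair coin occurs at toss $k$ or later. So $\sum_{k\ge1}W(k,d)=2d$.

(ii) Markov's inequality gives
$$\Pr\{\langle w,Z_1\rangle\le0\mid y\}\le\prod_s\frac{1+e^{-\langle w,y_s\rangle}}2,$$
so $D\le2^{-\Lambda}$. Coverage requires, for each $w$, some $j$ with $\langle w,Z_j\rangle\le0$. Thus $\Pr\{\mu\in\mathcal R\mid y\}\le MD\le M2^{-\Lambda}$.

Let $P$ be the orthogonal projection of $\mathbb R^T$ onto the $d$-dimensional space $\{(\langle\lambda,v_s\rangle)_s:\lambda\in\mathbb R^d\}$. Since $\log(2S(z))\ge z/2-z^2/8$, we have $\Lambda\log2\ge\varepsilon^\top P\varepsilon/2$. Given $v$, the variable $\varepsilon^\top P\varepsilon$ has mean $d$ and variance at most $2d$. Chebyshev's inequality finishes the proof. □

## 2 Proof of Theorem 2

Condition on $v$. We prove, for an absolute $u_0>0$,
$$\mathbb Ee^{u\Lambda/2}\le e^{(u+20u^2)d}\qquad(0<u\le u_0), \tag{6}$$
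$$\mathbb E\,2^{\theta\Lambda}\le\big(7/(1-\theta)\big)^d\qquad(1/2\le\theta<1). \tag{7}$$
Jensen's inequality and $u\to0$ in (6) give (3). Markov's inequality gives (4) with $u=\min\{u_0,\sqrt{x/d}\}$, and (5) with $\theta=1-d/k$.

Call $v$ *generic* if no nonempty signed sum of its vectors lies in the span of at most $d-1$ of the remaining vectors. Generic designs are dense. As a supremum of continuous functions, $\Lambda$ is lower semicontinuous in $v$. It therefore suffices to treat generic $v$.

### 2.1 A linear program with random margins

For $\tau\in\mathbb R^T$, let $\hat\lambda$ be the minimizer of least norm of
$$Q(\lambda)=\sum_s(\tau_s-\langle\lambda,y_s\rangle)^+.$$
It exists because $Q$ is convex, piecewise linear and bounded below. Let $A,B,C$ be the sets of indices at which $\tau_s$ is respectively greater than, equal to and less than $\langle\hat\lambda,y_s\rangle$.

For a prescribed partition $(A,B,C)$, put
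$$Q_{A,B}(\lambda)=-\sum_{s\in A}\langle\lambda,y_s\rangle+\sum_{s\in B}(\tau_s-\langle\lambda,y_s\rangle)^+.$$
Call $\tau_B$ *admissible* if $Q_{A,B}$ has a least-norm minimizer $\lambda_{A,B}$ and the numbers $z_s=\langle\lambda_{A,B},y_s\rangle$ satisfy $z_s=\tau_s$ on $B$.

**Lemma 1.** *The partition of $\hat\lambda$ is $(A,B,C)$ if and only if $\tau_B$ is admissible, $\tau_s>z_s$ on $A$, and $\tau_s<z_s$ on $C$. In that case $\hat\lambda=\lambda_{A,B}$.*

*Proof.* Near any point that induces the partition $(A,B,C)$, the functions $Q$ and $Q_{A,B}$ differ by a constant. For a convex function, being the minimizer of least norm is a local property. □

For nonnegative functions $a,b,c$ on $\mathbb R$, define
$$\mathcal I(a,b,c)=\sum_{(A,B,C)}\int_{\tau_B\text{ admissible}}\prod_Aa(z_s)\prod_Bb(z_s)\prod_Cc(z_s)\,d\tau_B,\qquad\mathcal J=\mathbb E_\varepsilon\,\mathcal I.$$
When $B$ is empty, the integral means evaluation. Both functionals are increasing in each argument.

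**Lemma 2.**

*(a) If $F:\mathbb R\to[0,1]$ is smooth and nondecreasing, then $\mathcal J(1-F,F',F)\le1$.*

*(b) For $\kappa\ge1$, $\mathcal J(a,\kappa b,c)\le\kappa^d\mathcal J(a,b,c)$.*

*(c) $\mathcal J$ depends on $c$ only through $c(z)+c(-z)$, and is increasing in this function.*

*(d) If $b$ is even, replacing $a(z)$ by $a(-z)$ leaves $\mathcal J$ unchanged.*

*Proof.* (a) If $F$ is an absolutely continuous distribution function, draw the $\tau_s$ independently from it. By Lemma 1, the terms of $\mathcal I$ are the probabilities of the partitions, so they sum to one. A general $F$ agrees with such a distribution function on $[-r,r]$. Restrict the integrals to $\max_s|z_s|<r$ and let $r\to\infty$.

(b) An admissible $\tau_B$ lies in a fixed subspace of dimension at most $d$. So only terms with $|B|\le d$ contribute.

(c) Neither admissibility nor $\lambda_{A,B}$ depends on $\varepsilon_C$. Averaging over these signs replaces $c(z_s)$ by $(c(z_s)+c(-z_s))/2$.

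(d) Terms with $A=\emptyset$ do not involve $a$. Let $A\ne\emptyset$ and $|B|\le d$. If $\tau_B$ is admissible, optimality gives $\rho\in[0,1]^B$ with
$$\sum_Ay_s+\sum_B\rho_sy_s=0. \tag{8}$$
Genericity forces $|B|=d$ and $\rho\in(0,1)^B$, and makes $y_B$ a basis. Conversely, for such $\rho$,
$$Q_{A,B}(\lambda)=\sum_B\big[(\tau_s-\langle\lambda,y_s\rangle)^++\rho_s\langle\lambda,y_s\rangle\big]$$
has a unique minimizer, determined by $z_B=\tau_B$. Hence admissibility is equivalent to (8), whatever $\tau_B$ is.

Now negate $\varepsilon_{A\cup B}$ and $\tau_B$. This preserves (8), $\lambda_{A,B}$ and $z_C$, and it negates $z_{A\cup B}$. Since $b$ is even, the claim follows. □

Apply (a) to $F(z)=1-qS(-\theta z)$, where $0<q\le1$ and $\theta>0$. Its derivative is even, and $S(\theta z)=e^{\theta z}S(-\theta z)$. So (d) and Hölder's inequality give, for $\beta\in[0,1]$,
$$\mathcal J\big(qS(-\theta z)e^{\beta\theta z},\ q\theta S'(\theta z),\ 1-qS(-\theta z)\big)\le1. \tag{9}$$

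### 2.2 Proof of (6)

Draw the $\tau_s$ independently from the distribution function $S$. Write $z_s=\langle\hat\lambda,y_s\rangle$ and $m_s=m(z_s)$. We have $\mathbb E(\tau_s-z)^+=-\log S(z)$, and $m(\tau_s)$ is uniform on $(-1,1)$. Moving the supremum inside the expectation and adding a term of mean zero gives
$$\Lambda\le\mathbb E\Big[T-\frac{Q(\hat\lambda)}{\log2}+2\sum_sm(\tau_s)\ \Big|\ \varepsilon\Big].$$

Condition further on the partition and on $\tau_B$. By Lemma 1, each remaining $\tau_s$ is conditioned only to lie on one side of $z_s$. The conditional mean of $2m(\tau_s)$ is therefore $m_s+1$ on $A$ and $m_s-1$ on $C$. On $A$, the conditional mean of $\tau_s-z_s$ is $R(z_s)$, where $R(z)=(1+e^z)\log(1+e^{-z})$. Thus $\Lambda\le\mathbb E[G\mid\varepsilon]$, with
$$G=\sum_A\Big(m_s+2-\frac{R(z_s)}{\log2}\Big)+\sum_B(1+2m_s)+\sum_Cm_s.$$

The derivative $R'(z)=e^z\log(1+e^{-z})-1$ is increasing. Also $R(0)=2\log2$, $R'(0)=\log2-1$ and $R''(0)=\log2-\frac12>0$. So $R$ exceeds its tangent at zero by at least a constant times $\min\{z^2,|z|\}\ge zm(z)$. With $\beta_0=1/\log2-1\in(0,1)$, this gives
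$$2-R(z)/\log2\le\beta_0z-c_6\,zm(z). \tag{10}$$

Let $u\le u_0=\min\{1/12,c_6/3\}$. Put $t=u+u^2\le1/6$ and $\beta=u\beta_0-u^2/2\in[0,1]$, and define
$$\zeta=\sum_Az_s,\qquad\Psi=\prod_A(1+tm_s)\prod_B\big(1+t(2m_s-1)\big)\prod_Ce^{um_s}.$$
Inequality (9) with $q=\theta=1$ says that $\mathbb Ee^{\beta\zeta}\le1$.

To bound $\mathbb E\Psi$, take $F(z)=1-S(-z)(1+tm)$, where $m=m(z)$. It increases from $t$ to $1$, with $F'=S'\cdot(1+t(2m-1))$. By $e^x\le1+x+x^2$ for $|x|\le1$,
$$S(z)e^{um}+S(-z)e^{-um}\le1+tm^2=F(z)+F(-z).$$
Lemma 2(a) and (c) give $\mathbb E\Psi=\mathcal J(1-F,F',Se^{um})\le1$.

We claim that, almost surely,
$$uG\le\log\Psi+\beta\zeta+(2u+40u^2)d. \tag{11}$$
We compare the two sides index by index, using $t\le2u$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

- On $C$, the terms of $uG$ and $\log\Psi$ agree.
- On $B$, their difference is at most $2u+3u^2+9t^2\le2u+40u^2$, and $|B|\le d$.
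- On $A$, by (10), the term of $uG-\log\Psi-\beta\zeta$ is at most $u^2(z/2-m)+4u^2m^2-uc_6zm$. This is nonpositive, because $|z/2-m|\le zm/2$ and $m^2\le zm/2$.

This proves (11). The inequalities of Jensen and Cauchy–Schwarz now give
$$\mathbb Ee^{u\Lambda/2}\le\mathbb Ee^{uG/2}\le e^{(u+20u^2)d}\,(\mathbb E\Psi)^{1/2}(\mathbb Ee^{\beta\zeta})^{1/2}\le e^{(u+20u^2)d}.$$

### 2.3 Proof of (7)

Put $p=(1-\theta)/(3-\theta)$, $\omega=\theta/(2p)$ and $H(z)=(2S(z))^\theta$. Define
$$a=H'/\omega=p(1+m)^\theta(1-m),\qquad c=H-a=(1-2p)(1+m)^\theta+p(1+m)^{1+\theta}.$$
The function $c$ increases from $0$ to $2^\theta$. Draw the $\tau_s$ independently from the distribution function $2^{-\theta}c$. Since $(e^{-\omega z}a)'=-e^{-\omega z}c'$,
$$\int_z^\infty e^{-\omega(\tau-z)}c'(\tau)\,d\tau=a(z),\qquad 2^\theta\,\mathbb Ee^{-\omega(\tau_s-z)^+}=H(z).$$
By Lemma 1,
$$2^{\theta\Lambda}=\sup_\lambda\prod_sH(\langle\lambda,y_s\rangle)\le2^{\theta T}\,\mathbb E_\tau e^{-\omega Q(\hat\lambda)}=\mathcal I(a,c',c).$$
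We compare these three arguments with those of (9), for $q=2p$ and $\beta=1-1/(2\theta)$.

First,
$$a(z)=\frac{p\,e^{(\theta-1)z/2}}{\cosh(z/2)^{1+\theta}}\le\frac{p\,e^{(\theta-1)z/2}}{\cosh(\theta z/2)}=qS(-\theta z)e^{\beta\theta z}.$$

Second, $c'(z)=[\theta(1-2p)+p(1+\theta)(1+m)]\,H(z)S(-z)$, and the bracket is at most $\theta+2p$. Using $S(-z)\le S(-z)^\theta$ and $\cosh(\theta x)\le(\cosh x)^\theta$, we get $H(z)S(-z)\le2^{2-\theta}S'(\theta z)$. Hence
$$c'(z)\le\kappa\,q\theta S'(\theta z),\qquad\kappa=2^{1-\theta}\Big(\frac1p+\frac2\theta\Big)\le\frac7{1-\theta}.$$

Third, expand $c$ in powers of $m\in(-1,1)$. For $j\ge1$, the coefficient of $m^{2j}$ is
$$\binom{\theta}{2j}\Big[1-2p-\frac{p(1+\theta)}{2j-1-\theta}\Big].$$
The binomial coefficient is negative. The bracket is zero for $j=1$ and positive for $j>1$. Therefore $c(z)+c(-z)\le2c(0)=2-q$, which is the corresponding sum for the third argument of (9).

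Lemma 2(b), Lemma 2(c) and (9) give $\mathbb E2^{\theta\Lambda}\le\kappa^d$. □

## 3 Proof of Theorem 3

**Lemma 3.** *For all $y_1,\dots,y_T$, we have $D\ge2^{-\Lambda}/\big(14000(1+\Lambda)^2\big)$.*

*Proof.* Fix $w$, and put $z_s=\langle w,y_s\rangle$ and $V(h)=-\sum_sh_sz_s$. We bound $\Pr\{V\ge0\}$ for fair bits, and may assume that it is below $1/2$.

Let $\Pi$ make the $h_s$ independent with means $S(-z_s)$. As $w$ is scaled from zero to infinity, $\Pi\{V\ge0\}$ moves continuously from $\Pr\{V\ge0\}$ to $1$. Scale $w$ so that it equals $1/2$. The density of $\Pi$ with respect to fair bits is $e^{g+V}$, where $g=\sum_s\log(2S(z_s))\le\Lambda\log2$.

Let $N$ be the number of indices with $|z_s|\ge3$. Then
$$\frac12=\Pi\{V<0\}\le\mathbb E_\Pi e^{-V/2}=e^{g/2}\prod_s\frac{\sqrt{S(z_s)}+\sqrt{S(-z_s)}}{\sqrt2}\le e^{\Lambda/2-N/6},$$
so $N\le5(1+\Lambda)$. Put $r=\log(100(1+\Lambda))>3$.

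Draw $h,h'$ independently from $\Pi$. They differ at some index with $|z_s|>r$ with probability at most $2Ne^{-r}\le1/10$. Also $\Pi\{V<-\Lambda-3\}\le e^{-3}<1/20$. So, with probability at least $\frac14-\frac1{10}-\frac1{20}=\frac1{10}$, they agree wherever $|z_s|>r$ and
$$-\Lambda-3\le V(h)<0\le V(h').$$

On this event let $j=\lceil-V(h)\rceil$, which takes at most $\Lambda+4$ values. Either $V(h')\in[0,1)$, or $V(h')-V(h)\ge j$. In the second case, find the first index at which the partial sum of $V(h')-V(h)$ is at least $j$. Exchange $h$ and $h'$ up to and including that index. The new first string has $V\in[0,1+r]$.

The exchange preserves $\Pi\otimes\Pi$-probabilities. For fixed $j$ it is injective, because the index is recovered as the first at which the new partial sum is at most $-j$. Thus
$$\tfrac1{10}\le(\Lambda+5)\,\Pi\{0\le V\le1+r\}.$$
Finally, $\Pr\{V\ge0\}\ge e^{-g-1-r}\,\Pi\{0\le V\le1+r\}$, and $5000e<14000$. □

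Suppose that the hull of the $Z_j$ misses the origin. Its point $w$ nearest to the origin satisfies $\langle w,Z_j\rangle>0$ for all $j$. By Carathéodory's theorem in the supporting hyperplane at $w$, it is also the nearest point of the hull of at most $d$ of the $Z_j$. Conditioning on those points and taking a union bound gives, for $M\ge d$,
$$\Pr\{\mu\notin\mathcal R\mid y\}\le\sum_{i=1}^d\binom Mi(1-D)^{M-i}\le M^de^{-D(M-d)}. \tag{12}$$

Let $k\ge2d$, so that $M-d\ge M/2$. Put $k'=k-17-4\log_2k$. If $\Lambda\le k'$, Lemma 3 gives $D\ge4k^2/M$, and (12) is at most $2^{kd}e^{-2k^2}\le1/M$. Therefore
$$\Pr\{\mu\notin\mathcal R\}\le1/M+\Pr\{\Lambda>k'\}.$$

For (i), note that $k'\ge2d+(k-2d)/2-c_7\sqrt d$. By (4), both terms are at most $e^{-x}/2$ if $c_2$ is large enough.

For (ii), take $c_3=2^{18}$ and apply (5) if $k'\ge2d$. If $k'<2d$, the asserted bound exceeds one. □

## 4 Proof of Corollary 1

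The upper bounds follow from Theorem 3(i). Note also that $\alpha^*(d,M)$ is nonincreasing in $M$.

For $M\ge2$, take $k=\lceil\log_2M\rceil$ in (2). Then $(1-2^{-k})^M\ge1/4$, so
$$\alpha^*(d,M)\ge\frac{W(k,d)}4\ge\frac1{4M}\binom{k-1}{d-1}.$$

Suppose that $\alpha^*(d,M)\le\alpha<1/8$. Since $W(k,d)\ge1/2$ for $k\le2d$, we have $j=k-2d\ge1$. The standard lower bound on a fair binomial tail gives
$$4\alpha\ge W(k,d)\ge c_8\exp\big(-c_9j^2/(2d+j)\big).$$
For $c_0$ small, it follows that $j^2\ge c_{10}(2d+j)\log(1/\alpha)$. This is the asserted lower bound on $\log_2M\ge2d+j-1$.

If $M\le(4-\eta)^d$, take instead $k=\lceil\log_2(dM)\rceil$. Then $\limsup k/d<2$, and both factors in (2) tend to one. □

## 5 Proof of Corollary 2

Generate $n$ rewards and the corresponding bits for every arm in advance. With suitable absolute constants, each of the following holds except with probability $\delta/3$.

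1. The region of arm $i$ contains $\mu_i$, for all $i$ and all sample sizes $T\le n$. This is Theorem 3(i) with $x=\log(3Kn/\delta)$ and a union bound.
2. For all $T\ge c_{11}\ell$, every string has at least $T/4$ ones. Each failure has probability at most $e^{-T/8}$, and there are at most $KnM$ cases.
3. Every subsample mean based on at least $T/4$ of the first $T$ rewards is within $c_{12}\sigma\sqrt{\ell/T}$ of its center. Given the bits, its error is $2\sigma/\sqrt T$-subgaussian in each direction. Take a union bound over the $KnM$ cases and a $1/2$-net of the sphere with at most $5^d$ points.

By the first property, the regret in round $t$ is at most $\mathrm{UCB}_{I_t}(w_t)-\langle w_t,\mu_{I_t}\rangle$. If the chosen arm has $T\ge c_{11}\ell$ samples, this is at most $c_{12}\sigma\sqrt{\ell/T}$. By Cauchy–Schwarz, these rounds contribute at most $2c_{12}\sigma\sqrt{Kn\ell}$. There are at most $K\lceil c_{11}\ell\rceil$ other rounds, and each costs at most $\Delta$. □
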